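# Perturbation-based inference for diffusion processes without a rank condition: The optimal number of trial points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of drift and diffusion coefficients in $\mathbb R^d$ when only a weak perturbation of the process, such as multiscale data, is observed. Krumscheid's least squares estimator of $n$ parameters converges if a matrix built from the unknown law has full rank. This requires at least $n$ starting points, called trial points. We remove the rank hypothesis for nondegenerate diffusions. For every linearly parametrized model with real-analytic coefficients, almost every choice of $\max\{d,\,d(d+1)/2-2\}$ trial points gives a convergent least squares estimator, however large $n$ is. This number is optimal in every dimension. One further point suffices for smooth coefficients when the diffusion matrix grows at most quadratically. In that case the coefficients can also be estimated without any parametrization, at almost the parametric rate.

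## 1. Introduction

Effective models of systems with several time scales often take the form of a stochastic differential equation (SDE)

$$dX=f(X;\theta)\,dt+g(X;\theta)\,dW\tag{1.1}$$

in $\mathbb R^d$, with an unknown parameter $\theta\in\mathbb R^n$. The data come from a process $X^\varepsilon$ that is close to $X$ only in distribution. Maximum likelihood estimation can then remain biased as $\varepsilon\to0$ [24].

Krumscheid [17] constructed an estimator that tolerates such perturbations when $f$ and $G=gg^T$ are linear in $\theta$. Itô's formula, applied to one test function at $m$ trial points, gives a linear system for $\theta$ whose entries are expectations. The main result [17, Props. 4.1 and 4.2] states that the least squares solution converges, with a rate, *provided that the system has rank $n$*. This hypothesis depends on the unknown law, and it forces $m\ge n$. The effect of the number and position of the trial points on the error is left open there.

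Later methods based on filtering or eigenfunctions [1, 2, 12] are analysed for two-scale Langevin dynamics. The minimum distance estimator of [8] allows general weak perturbations, but assumes that the invariant density identifies $\theta$. A related literature asks when time marginals identify an SDE. It covers gradient drifts with isotropic noise [18, 14], linear equations [13], and non-gradient drifts with known diffusion [23]. The preprint [26] allows state-dependent diffusion and studies how widely identifiability holds among triples of drift, diffusion and initial law. In our problem the diffusion is an arbitrary given one, the initial laws are point masses, and the question is how many are needed.

Our first objective is to answer this question and thereby remove the rank hypothesis. Put

$$D=\frac{d(d+1)}2,\qquad m_*=\max\{d,\,D-2\},$$

so that $m_*=1,2,4,8,13$ for $d=1,\dots,5$. The main result, Proposition 4.3, gives convergence and error bounds for every nondegenerate analytic model with $\min\{n,m_*\}$ generic trial points. Proposition 2.1 exhibits one analytic model for which no choice of fewer than $m_*$ points admits a convergent procedure. Our second objective is to treat smooth coefficients and to dispense with the parametrization. For this, $m_*+1$ points suffice (Propositions 4.2 and 4.4).

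Several ingredients are borrowed. The estimator is that of [17] with several test functions and smooth time weights. Weak-form regression with many test functions is used in [19, 6], and the accuracy of the trapezoidal rule for such weights is exploited in [20]. Generic choices of experiments for analytic models appear in [25]. Recovering coefficients pointwise from derivatives of several solutions is the method of Bal and Uhlmann [4]; see [21] for a parabolic problem. Harmonic cones, which underlie our counterexample, are known obstructions for spherical means [3]. We also use the passage to lowest-order Taylor terms from [7], and the classical dimension count that proves the Ore property of the Weyl algebra. To our knowledge, the threshold $m_*$ and the sufficiency of $m_*+1$ points for smooth diffusions are new.

Section 2 sets up the framework and proves the lower bound. Section 3 defines the estimator, and Section 4 contains its analysis. Section 5 applies the results to coarse-graining, and Section 6 lists what remains open.

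## 2. Inference Framework for Weakly Perturbed Diffusion Processes

Fix $T>0$ and trial points $\Xi=(\xi_1,\dots,\xi_m)\in(\mathbb R^d)^m$. Let $X_\xi$ solve $dX=f(X)\,dt+g(X)\,dW$ with $X_\xi(0)=\xi$. Only its law matters, so we take $g=G^{1/2}$.

**Assumption 2.1.** The functions $f$ and $G$ are smooth, $G(x)$ is positive definite for every $x$, and solutions do not explode.

Let $\mathrm{Sym}$ be the $D$-dimensional space of symmetric $d\times d$ matrices, with inner product $a:a'=\operatorname{tr}(aa')$. For a vector field $v$ and a $\mathrm{Sym}$-valued function $a$, write

$$\mathcal L_{v,a}\varphi=v\cdot\nabla\varphi+\tfrac12a:\nabla^2\varphi,\qquad \mathcal L=\mathcal L_{f,G},\qquad u(t,\xi;\varphi)=\mathbb E\,\varphi(X_\xi(t)).$$

By hypoellipticity [15, 16], $X_\xi(t)$ has a density $p_t(\xi,x)$ that is smooth in $(t,\xi,x)$ for $t>0$. It solves $\partial_tp=\mathcal Lp$ in $\xi$ and $\partial_tp=\mathcal L^*p$ in $x$.

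**Assumption 2.2.** We have $(f,G)=\sum_{j=1}^n\theta_j(f_j,G_j)$, where the pairs $(f_j,G_j)$ are known, smooth and linearly independent.

We put $\mathcal L_j=\mathcal L_{f_j,G_j}$ and fix an open ball $O$ on which the pairs are linearly independent. Every sufficiently large ball has this property. If the pairs are analytic, every ball has it.

**Definition 2.1** (after [17]). A family $X^\varepsilon$ is a *weak perturbation* of $X$ at $\Xi$ if

$$\lim_{\varepsilon\to0}\ \sup_{t\le T}\big|\mathbb E\,\varphi(X^\varepsilon_{\xi_i}(t))-u(t,\xi_i;\varphi)\big|=0$$

for all $i$ and all $\varphi\in C_b(\mathbb R^d)$. A procedure based on observations of the $X^\varepsilon_{\xi_i}$ is *convergent* if, for every such family, its value tends to $\theta$ in probability when first the sampling and discretization errors and then $\varepsilon$ tend to zero.

The obstruction to convergence is a change of coefficients that the marginals do not detect.

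**Definition 2.2.** A smooth pair $(v,a)$ is *invisible* from $\Xi$ on an open set $V$ if

$$u(t,\xi_i;\mathcal L_{v,a}\varphi)=0\qquad\text{for all } i\le m,\ 0<t<T,\ \varphi\in C_c^\infty(V).$$

We denote by $\mathcal K(\Xi)$ the space of $\vartheta\in\mathbb R^n$ for which $\sum_j\vartheta_j(f_j,G_j)$ is invisible on $O$.

Let $Jp=(\nabla_x^2p,\nabla_xp,p)$ be the second-order jet in $x$. Expanding the formal adjoint gives

$$2\mathcal L_{v,a}^*p=\langle(a,\beta,\gamma),Jp\rangle:=a:\nabla^2p+\beta\cdot\nabla p+\gamma p,\tag{2.1}$$

where

$$\beta=2(\operatorname{div}a-v),\qquad \gamma=\operatorname{div}\beta-\operatorname{div}\operatorname{div}a.$$

Thus $(v,a)$ is invisible on $V$ exactly when (2.1) vanishes on $V$ for all $p=p_t(\xi_i,\cdot)$.

### 2.1. Brownian motion with too few trial points

For standard Brownian motion, (2.1) equals $p_t(\xi_i,x)$ times

$$t^{-2}(x-\xi_i)^Ta(x-\xi_i)-t^{-1}\big(\operatorname{tr}a+\beta\cdot(x-\xi_i)\big)+\gamma.$$

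Invisibility is therefore equivalent to the following identities for all $i$:

$$(x-\xi_i)^Ta(x-\xi_i)=0,\qquad \operatorname{tr}a+\beta\cdot(x-\xi_i)=0,\qquad \operatorname{div}\beta=\operatorname{div}\operatorname{div}a.\tag{2.2}$$

When $\beta=0$, that is $v=\operatorname{div}a$, they become

$$(x-\xi_i)^Ta(x-\xi_i)=0,\qquad\operatorname{tr}a=0,\qquad\operatorname{div}\operatorname{div}a=0.\tag{2.3}$$

**Proposition 2.1.** *For each $d\ge2$ there is a parametrization as in Assumption 2.2, with real-analytic pairs, that has the following property. For every $\Xi$ with $m<m_*$ there are parameters $\theta\ne\theta'$, both satisfying Assumption 2.1 with bounded $G$, such that $X_{\xi_i}(t)$ and $X'_{\xi_i}(t)$ have the same law for all $i$ and all $t\ge0$. Consequently, no procedure is convergent at both $\theta$ and $\theta'$.*

*Proof.* In all cases $X$ will be standard Brownian motion.

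If $d=2$, then $m=1$. Take $G=\theta_1I$ and $f=\theta_2x^\perp+(\theta_3,\theta_4)^T$, where $x^\perp=(-x_2,x_1)^T$. Let $dX'=(X'-\xi_1)^\perp dt+dW$. Then $X'_{\xi_1}(t)-\xi_1$ is a Wiener integral of rotation matrices, so its law is $\mathcal N(0,tI)$.

Let $d\ge3$, so that $m+2\le D-1$. Let $F_r$ be the span of the operators $x^\alpha\partial^{\alpha'}$ with $|\alpha|+|\alpha'|\le r$. Since $\dim F_r=\binom{r+2d}{2d}$, we can fix $r$, depending only on $d$, such that

$$D\dim F_r>(D-1)\dim F_{r+2}.\tag{2.4}$$

Put

$$\psi(x)=\sum_{\zeta\in\{0,\dots,r\}^d}e^{-|x|^2+\zeta\cdot x}.$$

We claim that $Q\psi\ne0$ for every nonzero $Q\in F_r$. The operator $Q$ multiplies $e^{-|x|^2+\zeta\cdot x}$ by a polynomial $\tilde Q(x,\zeta)$ of degree at most $r$ in $\zeta$. This polynomial is nonzero, because its leading part in $\zeta$ is the principal symbol of $Q$. Hence $\tilde Q(\cdot,\zeta)\ne0$ for some $\zeta$ in the grid. Distinct exponentials are linearly independent over the polynomials, which proves the claim.

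As the parametrization, take a basis of the span of $(0,I)$ and all pairs $(\operatorname{div}a,a)$ with $a_{jk}=Q_{jk}\psi$ and $Q_{jk}=Q_{kj}\in F_r$. This space is finite-dimensional and does not depend on $\Xi$.

Given $\Xi$, consider the linear map from $F_r^D$ to $F_{r+2}^{m+2}$ defined by

$$(Q_{jk})\mapsto\Big(\Big(\sum_{j,k}(x-\xi_i)_j(x-\xi_i)_kQ_{jk}\Big)_{i\le m},\ \sum_jQ_{jj},\ \sum_{j,k}\partial_j\partial_kQ_{jk}\Big).$$

By (2.4) it has a nonzero kernel element. Then $a=(Q_{jk}\psi)$ is a nonzero Schwartz solution of (2.3). Scale it so that its operator norm is everywhere at most $1/2$, and let $X'$ have coefficients $(\operatorname{div}a,\,I+a)$.

For $\varphi\in C_c^\infty$, the function $\Phi(s,x)=\mathbb E\,\varphi(X'_x(t-s))$ is smooth with bounded derivatives. It satisfies $(\partial_s+\frac12\Delta)\Phi=-\mathcal L_{\operatorname{div}a,a}\Phi$. Itô's formula for Brownian motion gives

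$$\mathbb E\,\varphi(X_{\xi_i}(t))-\mathbb E\,\varphi(X'_{\xi_i}(t))=-\int_0^t\!\!\int p_s(\xi_i,x)\,\mathcal L_{\operatorname{div}a,a}\Phi(s,x)\,dx\,ds.$$

The inner integral vanishes by integration by parts and (2.3). So the marginals agree.

Finally, the constant family $X^\varepsilon=X$ is a weak perturbation at $\Xi$ of both $X$ and $X'$. An estimator applied to it cannot have two different limits. ∎

*Remark 2.1.* As in [17], perturbations are defined through one-time marginals. Proposition 2.1 also rules out, even for unperturbed data, every method that uses only the expectations $u(t,\xi_i;\varphi)$. It does not rule out methods that use multi-time statistics under a stronger notion of perturbation.

## 3. A Parametric Inference Technique with Few Trial Points

### 3.1. Test functions

Choose $\chi\in C_c^\infty(\mathbb R^d)$ positive on $O$. Choose $w\in C^\infty(\mathbb R)$ positive on $(0,T)$ and zero elsewhere. For a *frequency* $(\tau,\zeta)\in\mathbb R^{1+d}$ put

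$$w_\tau(t)=e^{\tau t}w(t),\qquad\phi_\zeta(x)=e^{\zeta\cdot x}\chi(x).$$

Given $n$ frequencies $Z=(\tau_k,\zeta_k)_{k\le n}$, define $A\in\mathbb R^{mn\times n}$ and $b\in\mathbb R^{mn}$ by

$$A_{(i,k),j}=\int_0^Tw_{\tau_k}(t)\,u(t,\xi_i;\mathcal L_j\phi_{\zeta_k})\,dt,\qquad b_{(i,k)}=-\int_0^Tw_{\tau_k}'(t)\,u(t,\xi_i;\phi_{\zeta_k})\,dt.\tag{3.1}$$

For $\varphi\in C_c^\infty$, Itô's formula gives $\partial_tu(t,\xi;\varphi)=u(t,\xi;\mathcal L\varphi)$. Integrating by parts in time yields $A\theta=b$.

**Lemma 3.1.** *If $\mathcal K(\Xi)=\{0\}$, then $A$ has rank $n$ for almost every $Z$.*

*Proof.* Consider the rows in (3.1) for all $i$ and all frequencies. Suppose that $\vartheta$ is orthogonal to all of them, and put $\mathcal L_\vartheta=\sum_j\vartheta_j\mathcal L_j$. Uniqueness of the Laplace transform in $t$ gives $u(t,\xi_i;\mathcal L_\vartheta\phi_\zeta)=0$ for all $\zeta$ and $0<t<T$.

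The compactly supported distribution $\varphi\mapsto u(t,\xi_i;\mathcal L_\vartheta(\chi\varphi))$ thus has zero Laplace transform, so it vanishes. Since $\chi>0$ on $O$, we get $\vartheta\in\mathcal K(\Xi)$, and hence $\vartheta=0$.

There are therefore $n$ independent rows, indexed by some $(i_k,\tau_k,\zeta_k)$, $k\le n$. The minor of $A$ with rows $(i_k,k)$ is then a nonzero analytic function of $Z$. Its zero set is null. ∎

### 3.2. The discretized procedure

Let $T/\delta$ be an integer, and let $t_l=l\delta$ for $0<l<T/\delta$. Let $\bar u(t_l,\xi_i;\varphi)$ be a data-driven approximation of $u(t_l,\xi_i;\varphi)$. Define $\hat A$ and $\hat b$ by replacing $u$ with $\bar u$, and $\int_0^T dt$ with $\delta\sum_l$, in (3.1). The estimator is

$$\hat\theta=\hat A^+\hat b,$$

where $\hat A^+$ is the pseudoinverse. It uses only the finite set of test functions $\mathcal F=\{\phi_{\zeta_k},\mathcal L_j\phi_{\zeta_k}:j,k\le n\}$.

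The quadrature error is smaller than any power of $\delta$. For $\omega\in\{w_\tau,w_\tau'\}$ and $q\in\mathbb N$,

$$\Big|\delta\sum_l\omega(t_l)u(t_l,\xi;\varphi)-\int_0^T\omega(t)u(t,\xi;\varphi)\,dt\Big|\le C_q\,\delta^q\|\varphi\|_{C^{2q}},\tag{3.2}$$

uniformly for bounded $\tau$ and for $\varphi$ supported in a fixed compact set. Indeed, $|\partial_t^ku|\le\|\mathcal L^k\varphi\|_\infty$. Moreover, $\omega$ vanishes to infinite order at $0$ and $T$, so the Euler–Maclaurin formula has no boundary terms.

### 3.3. Observation designs

In the *ensemble design* we observe, for each $i$, independent copies $Y_i^{(1)},\dots,Y_i^{(N)}$ of a random vector $(Y_i(t_l))_l$, and set

$$\bar u(t_l,\xi_i;\varphi)=\frac1N\sum_{k=1}^N\varphi\big(Y_i^{(k)}(t_l)\big).$$

Typically $Y_i$ is $X^\varepsilon_{\xi_i}$, or a simulation of it with step $h$. The dependence between different times is arbitrary, so independent snapshots are included. For one long trajectory, $\bar u$ may instead be a kernel regression estimator, as in [17, §3.3].

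## 4. Error Analysis

### 4.1. Setting and assumptions

For the convergence statement we use the following consequence of [17, Assumptions 4.1 and 4.2]. The time regularity required in [17, Assumption 4.3] is not needed.

**Assumption 4.1.** For small $\varepsilon$, and for all $\delta$, $i$, $l$ and $\varphi\in\mathcal F$, the approximation $\bar u=\bar u^\varepsilon_{h,N}$ satisfies

$$\lim_{h\to0}\lim_{N\to\infty}\bar u^\varepsilon_{h,N}(t_l,\xi_i;\varphi)=\mathbb E\,\varphi(X^\varepsilon_{\xi_i}(t_l))\quad\text{almost surely}.$$

For smooth coefficients we will assume

$$\|G(x)\|\le C(1+|x|^2).\tag{4.1}$$

This makes the Riemannian metric $G^{-1}$ complete. Let $S(\xi,x)$ be half the squared distance in this metric. We use three known facts.

**(F1)** Suppose that $\mathcal L$ is elliptic with real-analytic coefficients. Then every smooth solution of $\partial_tu=\mathcal Lu$ on an open set is real-analytic in the space variable at each fixed time [10, 11].

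**(F2)** For a complete metric, the cut locus $\operatorname{Cut}(x)$ is closed and null. The map $\exp_x^{-1}$ is a diffeomorphism from its complement onto an open subset of the tangent space. Off the cut locus $S$ is smooth, and

$$\nabla_xS=-G(x)^{-1}\exp_x^{-1}\xi,\qquad\tfrac12\nabla_\xi S^TG(\xi)\nabla_\xi S=S.$$

In the coordinates $\exp_x^{-1}\xi$, the vector field $G(\xi)\nabla_\xi S$ is the Euler field [9].

**(F3)** For a complete metric and any smooth drift, off the cut locus,

$$p_t(\xi,x)=t^{-d/2}e^{-S(\xi,x)/t}\big(c_0(\xi,x)+tc_1(\xi,x)+t^2R(t,\xi,x)\big).$$

Here $c_0>0$ and $c_1$ are smooth. The remainder $R$ and all its $x$-derivatives are bounded as $t\to0$, locally uniformly in $(\xi,x)$. This is Ben Arous' expansion [5], in the form proved for complete manifolds in [22, Theorem "Uniform Ben Arous expansions"].

### 4.2. Analytic coefficients

We first treat polynomial perturbations of Brownian motion. The general case then follows by rescaling.

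**Lemma 4.1.** *For every $K\in\mathbb N$ there is $\Xi\in(\mathbb R^d)^{m_*}$ from which no nonzero polynomial pair $(v,a)$ of degree at most $K$ is invisible on $\mathbb R^d$ for Brownian motion.*

*Proof.* Suppose that (2.2) has a nonzero polynomial solution $(a,\beta)$ of degree at most $K$ for every $\Xi$. We will move the trial points to a degenerate position. At each limit we normalise the solutions in the finite-dimensional space of polynomials and pass to a subsequence, so the limit is again nonzero.

*The case $d=1$.* The first identity in (2.2) gives $a=0$, and the second then gives $\beta=0$. This is a contradiction.

*The case $d=2$.* Take $\Xi=(0,\rho e_1)$. Subtract the equations for the two points, divide by $\rho$, and let $\rho\to0$. We obtain a nonzero solution of

$$x^Tax=e_1^Tax=0,\qquad\beta_1=0,\qquad\operatorname{tr}a+\beta_2x_2=0,\qquad\operatorname{div}\operatorname{div}a=\operatorname{div}\beta.$$

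The first two identities give $ax=0$, so $a=\lambda x^\perp(x^\perp)^T$ with a polynomial $\lambda$. From $\lambda|x|^2=-\beta_2x_2$ we get $\lambda=x_2\mu$ and $\beta_2=-|x|^2\mu$, with a polynomial $\mu\ne0$.

In polar coordinates $(r,\alpha)$ we have $x^\perp(x^\perp)^T:\nabla^2=\partial_\alpha^2+r\partial_r$. Hence

$$a:\nabla^2+\beta\cdot\nabla=r\mu\,(\sin\alpha\,\partial_\alpha^2-\cos\alpha\,\partial_\alpha).$$

The identity $\operatorname{div}\operatorname{div}a=\operatorname{div}\beta$ says that the adjoint of this operator annihilates constants. Thus $\partial_\alpha(\mu\sin\alpha)+\mu\cos\alpha=C(r)$, and so

$$\partial_\alpha(\mu\sin^2\alpha)=C(r)\sin\alpha.$$

Integration over $[0,\pi]$ gives $C(r)=0$. Then $\mu\sin^2\alpha$ is independent of $\alpha$, hence zero. This contradicts $\mu\ne0$.

*The case $d\ge3$.* Here $m_*=D-2\ge d+1$. If $\Xi$ spans $\mathbb R^d$ affinely, the second identity in (2.2) forces $\beta=0$. So (2.3) has a nonzero solution of degree at most $K$ for an open set of $\Xi$. The existence of such a solution is expressed by the vanishing of minors that are polynomials in $\Xi$. Hence (2.3) has a nonzero complex solution for every $\Xi\in(\mathbb C^d)^{D-2}$. All products below are bilinear, without conjugation.

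*Step 1: reduction to three unknowns.* Take $D-4$ of the points to be $L\omega_i$, with arbitrary $\omega_i\in\mathbb C^d$, and let $L\to\infty$. Their constraints become $\omega_i^Ta\omega_i=0$. As these $D-4$ vectors choose

$$e_1\pm\mathrm ie_2,\qquad e_k\ \ (k\ge4),\qquad e_k+\rho e_j\ \ (k\ge4,\ j<k).$$

Let the remaining two points be $0$ and $\rho e$, where $e=\frac12(e_1-\mathrm ie_2)+\sigma e_3$ and $\sigma\ne0$. Take difference quotients and let $\rho\to0$. We obtain a nonzero $a$ with $\operatorname{div}\operatorname{div}a=0$ and

$$a_{jk}=0\ \text{ if }\max(j,k)\ge4,\qquad a_{12}=0,\qquad a_{11}=a_{22}=-\tfrac12a_{33},\qquad x^Tax=e^Tax=0.$$

Use $z=x_1+\mathrm ix_2$, $\bar z=x_1-\mathrm ix_2$, $s=x_3$ and $x_4,\dots,x_d$ as independent variables. Then $e\cdot\nabla=\partial_z+\sigma\partial_s$. The matrix $a$ is a combination, with polynomial coefficients $c=(c_1,c_2,c_3)\ne0$, of the matrices of the three quadratic forms

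$$\mathbf q=(zs,\ \bar zs,\ z\bar z-2s^2).$$

The remaining constraints are $c\cdot\mathbf q=0$, $c\cdot(\partial_z+\sigma\partial_s)\mathbf q=0$, and

$$\mathcal Pc:=2\partial_{\bar z}\partial_sc_1+2\partial_z\partial_sc_2+(4\partial_z\partial_{\bar z}-2\partial_s^2)c_3=0.$$

*Step 2: reduction to one unknown.* The first two constraints make $c$ a rational multiple of the cross product

$$C_\sigma=\mathbf q\times(\partial_z+\sigma\partial_s)\mathbf q=s\,(\bar z^2,\,-2s^2,\,-\bar zs)+\sigma(z\bar z+2s^2)\,(-\bar z,\,z,\,0).$$

The third entry is $-\bar zs^2$. For $\sigma\ne0$ the second entry is divisible by neither $\bar z$ nor $s$. The entries are therefore coprime, and $c=\lambda_\sigma C_\sigma$ with a nonzero polynomial $\lambda_\sigma$ of degree at most $K$.

Normalise $\lambda_\sigma$ and let $\sigma\to0$. We find a nonzero polynomial $\mu=s\lambda_0$, divisible by $s$, such that

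$$\mathcal P\big(\mu\,(\bar z^2,-2s^2,-\bar zs)\big)=0.\tag{4.2}$$

*Step 3: the contradiction.* For $\mu=z^j\bar z^ks^l$, direct differentiation shows that the left side of (4.2) equals

$$(k+l+3)\big(2l\,z^j\bar z^{k+1}s^{l-1}-4j\,z^{j-1}\bar z^ks^{l+1}\big).$$

Write $\mu=\sum\mu_{jkl}z^j\bar z^ks^l$, with coefficients polynomial in $x_4,\dots,x_d$. Let $l_0\ge1$ be the lowest power of $s$ that occurs. The coefficient of $s^{l_0-1}$ in (4.2) is

$$2l_0\sum_{j,k}(k+l_0+3)\,\mu_{jkl_0}\,z^j\bar z^{k+1}.$$

This is nonzero, which contradicts (4.2). ∎

**Proposition 4.1.** *Let Assumptions 2.1 and 2.2 hold with real-analytic $f_j$ and $G_j$. Then $\mathcal K(\Xi)=\{0\}$ for almost every $\Xi\in(\mathbb R^d)^{m_*}$.*

*Proof.* It suffices to find one such $\Xi$. Indeed, at that configuration some $n$ vectors of the form $(u(t,\xi_i;\mathcal L_j\varphi))_{j\le n}$, with $0<t<T$ and $\varphi\in C_c^\infty(O)$, are independent. By (F1) their determinant is analytic in $\Xi$, so it is nonzero almost everywhere.

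After an affine change of coordinates we may assume that $0\in O$ and $G(0)=I$. For $r>0$ put

$$\mathcal S_r(v,a)=\big(r\,v(r\,\cdot),\ a(r\,\cdot)\big).$$

The process $X^r_\xi(t)=r^{-1}X_{r\xi}(r^2t)$ has coefficients $\mathcal S_r(f,G)$, which tend to $(0,I)$ locally uniformly as $r\to0$. Stopping at the boundary of a large ball and applying Doob's inequality shows that $X^r_\xi(t)$ converges in law to $\xi+W(t)$.

Let $E$ be the span of the pairs $(f_j,G_j)$. Let $\pi_k(v,a)$ consist of the homogeneous Taylor terms at $0$ of degree $k-1$ in $v$ and of degree $k$ in $a$. The spaces

$$E_k=\{e\in E:\pi_0e=\dots=\pi_{k-1}e=0\},\qquad E_0=E,$$

decrease to $\{0\}$ by analyticity. Hence $E_{K+1}=\{0\}$ for some $K$.

For each $k$, choose a basis of a complement of $E_{k+1}$ in $E_k$. Together these form a basis $e^1,\dots,e^n$ of $E$, with associated orders $k_j\le K$. Then $r^{-k_j}\mathcal S_re^j\to\pi_{k_j}e^j$ locally uniformly. The limits are linearly independent polynomial pairs of degree at most $K$.

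Take $\Xi$ from Lemma 4.1 for this $K$, and suppose that $\mathcal K(r\Xi)\ne\{0\}$ for all $r>0$. Then there are unit vectors $c^r\in\mathbb R^n$ such that

$$(v_r,a_r)=\sum_jc_j^r\,r^{-k_j}\mathcal S_re^j$$

is invisible for $X^r$ from $\Xi$ on $r^{-1}O$, up to time $T/r^2$. Along a sequence $r\to0$, these pairs converge locally uniformly to a nonzero polynomial pair $(v,a)$ of degree at most $K$.

Fix $\varphi\in C_c^\infty(\mathbb R^d)$ and $t>0$. Since $\mathcal L_{v_r,a_r}\varphi\to\mathcal L_{v,a}\varphi$ uniformly,

$$\mathbb E\,(\mathcal L_{v,a}\varphi)(\xi_i+W(t))=\lim_{r}\mathbb E\,(\mathcal L_{v_r,a_r}\varphi)(X^r_{\xi_i}(t))=0.$$

This contradicts Lemma 4.1. ∎

### 4.3. Smooth coefficients

Let $\Omega_\Xi$ be the set of points $x\notin\{\xi_1,\dots,\xi_m\}$ at which the jets $Jp_t(\xi_i,x)$, for $i\le m$ and $0<t<T$, span $\mathrm{Sym}\times\mathbb R^d\times\mathbb R$. This condition is open in $(x,\Xi)$.

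The leading term of (F3) would give the spanning property with $D$ trial points. For $d\ge3$, the transport equation for the next term saves one point.

**Proposition 4.2.** *Let Assumption 2.1 and (4.1) hold, and let $m\ge m_*+1$. For almost every $\Xi$, the open set $\Omega_\Xi$ has full Lebesgue measure. For each such $\Xi$ we have $\mathcal K(\Xi)=\{0\}$ for every parametrization satisfying Assumption 2.2.*

*Proof.* The second assertion follows from the first. If $(v,a)$ is invisible on $O$, then (2.1) gives $a=0$ and $\beta=0$ on the dense subset $O\cap\Omega_\Xi$. Hence $(v,a)=0$ on $O$.

For the first assertion we may take $m=m_*+1$. By Fubini's theorem it suffices to fix $x$ and to prove that $x\in\Omega_\Xi$ for almost every $\Xi$. By (F2), the map $\xi\mapsto y=-\nabla_xS(\xi,x)$ is a diffeomorphism from the full-measure set $\mathbb R^d\setminus(\operatorname{Cut}(x)\cup\{x\})$ onto an open set $\mathcal Y\subset\mathbb R^d\setminus\{0\}$. We use $y$ as the coordinate of a trial point.

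*Step 1: expansion.* For a constant $\ell=(a,\beta,\gamma)$, define $U$ by

$$\langle\ell,Jp_t(\xi,x)\rangle=t^{-d/2-2}e^{-S/t}\,U(t,\xi).$$

Differentiating (F3) twice in $x$ gives $U=U_0+tU_1+O(t^2)$, locally uniformly in $\xi$, with

$$U_0=c_0\,y^Tay,\qquad U_1=c_0\big(a:M(y)+\beta\cdot y\big).$$

Here $M$ is a smooth $\mathrm{Sym}$-valued function that does not depend on $\ell$. If $\ell$ annihilates all the jets, then

$$y_i^Tay_i=0,\qquad a:M(y_i)+\beta\cdot y_i=0\qquad(i\le m).\tag{4.3}$$

We show that, for almost every $\mathbf y=(y_1,\dots,y_m)\in\mathcal Y^m$, the system (4.3) forces $a=0$ and $\beta=0$. Then also $\gamma=0$, because $p_t(\xi_i,x)>0$ for small $t$.

If $d\le2$, then $m\ge D$. For almost every $\mathbf y$ the matrices $y_iy_i^T$ span $\mathrm{Sym}$ and the vectors $y_i$ span $\mathbb R^d$, which proves the claim. From now on let $d\ge3$, so that $m=D-1>d$.

*Step 2: transport equation.* For every constant $\ell$, the function $\langle\ell,Jp_t(\xi,x)\rangle$ solves the backward equation in $\xi$. By (F2) this reads

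$$t\partial_tU+\mathcal TU=t\mathcal LU,\qquad\mathcal T=y\cdot\nabla_y+(\mathcal LS)-\tfrac d2-2.$$

Integrate over $t\in[s,2s]$, using integration by parts in the first term. Read the result as an identity of distributions in $\xi$, so that no derivative falls on the remainder. This gives

$$s\,\mathcal TU_0+\tfrac32s^2\,(U_1+\mathcal TU_1-\mathcal LU_0)=O(s^3).$$

Therefore

$$(\mathcal T+1)U_1=\mathcal L(c_0\,y^Tay)=:a:\tilde M(y),\tag{4.4}$$

where the last equality defines a smooth $\mathrm{Sym}$-valued function $\tilde M$.

For every $y_0\in\mathcal Y$, the matrices $\tilde M(y_0)$ and $y_0y_0^T$ are linearly independent. To see this, take $\nu\ne0$ orthogonal to $y_0$. The function $\psi=\nu\cdot y$ vanishes at $y_0$ and has nonzero gradient there. So $\nu\nu^T:y_0y_0^T=0$, whereas

$$\nu\nu^T:\tilde M(y_0)=\mathcal L(c_0\psi^2)\big|_{y_0}=c_0\,\nabla_\xi\psi^TG\,\nabla_\xi\psi\big|_{y_0}>0.$$

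*Step 3: the exceptional set is null.* Discarding a null set, assume that $y_1,\dots,y_d$ are independent and that $y_1y_1^T,\dots,y_my_m^T$ are independent. Using a determinant on $\mathrm{Sym}$, define $a(\mathbf y)\ne0$ by

$$a(\mathbf y):H=\det(y_1y_1^T,\dots,y_my_m^T,H)\qquad(H\in\mathrm{Sym}).$$

Let $\beta(\mathbf y)$ solve $a(\mathbf y):M(y_i)+\beta\cdot y_i=0$ for $i\le d$. Every solution of (4.3) is a multiple of $(a(\mathbf y),\beta(\mathbf y))$. A nonzero solution can therefore exist only where the smooth function

$$F(\mathbf y)=a(\mathbf y):M(y_m)+\beta(\mathbf y)\cdot y_m$$

vanishes. The part of $\{F=0\}$ on which $y_m\cdot\nabla_{y_m}F\ne0$ is a hypersurface, hence null.

Consider a point at which both $F$ and $y_m\cdot\nabla_{y_m}F$ vanish. Form $U_1$ with the constant $\ell=(a(\mathbf y),\beta(\mathbf y),0)$. Since $m>d$, replacing $y_m$ by $\rho y_m$ multiplies both $a(\mathbf y)$ and $\beta(\mathbf y)$ by $\rho^2$. Hence, for $\rho$ near $1$,

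$$F(y_1,\dots,y_{m-1},\rho y_m)=\rho^2\,(U_1/c_0)(\rho y_m).$$

It follows that $U_1$ and $y\cdot\nabla_yU_1$ vanish at $y_m$. By (4.4),

$$\det\big(y_1y_1^T,\dots,y_my_m^T,\tilde M(y_m)\big)=a(\mathbf y):\tilde M(y_m)=0.$$

For fixed $y_m$, the last two matrices in this determinant are independent by Step 2. Matrices of the form $yy^T$ span $\mathrm{Sym}$, so they complete these two to a basis. The determinant is thus a nonzero polynomial in $y_1,\dots,y_{m-1}$. By Fubini's theorem it vanishes only on a null set. ∎

### 4.4. Convergence property and rates

Define the error of the approximate expectations and, in the ensemble design, the weak error of the data:

$$\mathcal E=\max_{i,l,\,\varphi\in\mathcal F}\big|\bar u(t_l,\xi_i;\varphi)-u(t_l,\xi_i;\varphi)\big|,\qquad\eta=\max_{i,l,\,\varphi\in\mathcal F}\big|\mathbb E\,\varphi(Y_i(t_l))-u(t_l,\xi_i;\varphi)\big|.$$

We can now state the main result.

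**Proposition 4.3.** *Let Assumptions 2.1 and 2.2 hold. Suppose that either*

- *(a) all $f_j$ and $G_j$ are real-analytic and $m\ge\min\{n,m_*\}$, or*
- *(b) condition (4.1) holds and $m\ge\min\{n,m_*+1\}$.*

*Then, for Lebesgue-almost every $(\Xi,Z)$, the matrix $A$ has rank $n$. For each such $(\Xi,Z)$ and each $q\in\mathbb N$ there are constants $c,C>0$, independent of the data, the perturbation, $\delta$ and $N$, such that the following hold.*

*(i) If $\mathcal E+\delta^q\le c$, then $\|\hat\theta-\theta\|_2\le C(\mathcal E+\delta^q)$.*

*(ii) The procedure is convergent. For every weak perturbation satisfying Assumption 4.1,*

$$\lim_{(\varepsilon,\delta)\to0}\ \lim_{h\to0}\ \lim_{N\to\infty}\hat\theta=\theta\quad\text{almost surely}.$$

*(iii) In the ensemble design, let $s\ge1$ and $\eta+\delta^q+\sqrt{s/N}\le c$. Then, with probability at least $1-e^{-s}$,*

$$\|\hat\theta-\theta\|_2\le C\Big(\eta+\delta^q+\sqrt{s/N}\Big).\tag{4.5}$$

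*Proof.* Put $m_0=m_*$ in case (a) and $m_0=m_*+1$ in case (b). If $m\ge m_0$, Propositions 4.1 and 4.2 give $\mathcal K(\Xi)=\{0\}$ for almost every $\Xi$.

The same holds if $m\ge n$. For $\vartheta\ne0$, the closed set of single points $\xi$ with $\vartheta\in\mathcal K(\xi)$ is null, because its $m_0$-fold product is null. So, as long as $\mathcal K\ne\{0\}$, almost every additional trial point lowers $\dim\mathcal K$. This dimension is upper semicontinuous in $\Xi$, hence measurable, and Fubini's theorem shows that $n$ points suffice.

By Lemma 3.1 and Fubini's theorem, $A$ has rank $n$ for almost every $(\Xi,Z)$. Let $\sigma>0$ be its least singular value. If $\|\hat A-A\|_2\le\sigma/2$, then $\hat A^+\hat A=I$ and $\|\hat A^+\|_2\le2/\sigma$. Since $A\theta=b$,

$$\|\hat\theta-\theta\|_2=\|\hat A^+(\hat b-\hat A\theta)\|_2\le\frac2\sigma\big(\|\hat b-b\|_2+\|\theta\|_2\|\hat A-A\|_2\big).\tag{4.6}$$

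By (3.2), every entry of $\hat A-A$ and $\hat b-b$ is at most $C(\mathcal E+\delta^q)$ in modulus. This proves (i).

Under Assumption 4.1, $\hat A$ and $\hat b$ have deterministic limits as $N\to\infty$ and then $h\to0$. The limits differ from $A$ and $b$ by at most a constant times

$$\delta^q+\max_{i,\,\varphi\in\mathcal F}\ \sup_{t\le T}\big|\mathbb E\,\varphi(X^\varepsilon_{\xi_i}(t))-u(t,\xi_i;\varphi)\big|,$$

which tends to zero with $(\varepsilon,\delta)$. For small $\varepsilon$ and $\delta$ the limiting matrix thus has full rank, so the inner limits of $\hat\theta$ exist. Now (4.6) gives (ii).

In the ensemble design, each of the $mn(n+1)$ entries of $\hat A$ and $\hat b$ is an average of $N$ independent variables that are bounded uniformly in $\delta$. Its mean lies within $C(\eta+\delta^q)$ of the exact entry. By Hoeffding's inequality and a union bound, all entries lie within $C\sqrt{s/N}$ of their means with probability at least $1-e^{-s}$. Then (4.6) gives (iii). ∎

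*Remark 4.1.* By Proposition 2.1, the number $m_*$ in (a) cannot be lowered, and $m_*+1$ in (b) exceeds the optimum by at most one.

*Remark 4.2.* Under the hypotheses of [17, Prop. 4.2] we have $\eta\le C(\varepsilon+\min\{1,c(\varepsilon)h^\beta\})$, where $\beta$ is the weak order of the simulation. So (4.5) gives the ensemble bound of that proposition without the rank hypothesis. It also replaces the Hölder quadrature term $\delta^\alpha$ by any power of $\delta$. At confidence level $p$, the factor $(1-p)^{-1/2}$ becomes $(1+\log\frac1{1-p})^{1/2}$. These last two gains come from standard tools.

### 4.5. Estimation without a parametrization

We now drop Assumption 2.2.

**Proposition 4.4.** *Let Assumption 2.1 and (4.1) hold, and let $m\ge m_*+1$. Take any $\Xi$ for which $\Omega_\Xi$ has full measure, as almost every $\Xi$ does. Fix $q,r\in\mathbb N$ and $0<\kappa<1$. Consider ensemble data with $\delta^q\le\rho$, $N^{-1/2}\le\rho$ and*

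$$\big|\mathbb E\,\varphi(Y_i(t_l))-u(t_l,\xi_i;\varphi)\big|\le\rho\,\|\varphi\|_{C^r}\qquad\text{for all }i,\ l\text{ and }\varphi\in C_c^\infty(\mathbb R^d).$$

*There are estimators $\hat f$ and $\hat G$, computed from the data and $(\rho,q,r,\kappa)$, such that for every compact $K\subset\Omega_\Xi$,*

$$\sup_K\big(|\hat f-f|+\|\hat G-G\|\big)=O_{\mathbb P}(\rho^\kappa)\qquad\text{as }\rho\to0.$$

*Proof.* Extend $p_t(\xi_i,x)$ by zero to $t\le0$. By Itô's formula, the extension solves the forward equation in distributions away from $(0,\xi_i)$. By hypoellipticity it is smooth there. Hence

$$P_{i,\tau}(x)=\int_0^Tw_\tau(t)p_t(\xi_i,x)\,dt,\qquad Q_{i,\tau}(x)=-2\int_0^Tw_\tau'(t)p_t(\xi_i,x)\,dt$$

are smooth in $(\tau,x)$ for $x\ne\xi_i$, and $2\mathcal L^*P_{i,\tau}=Q_{i,\tau}$.

By (2.1), this identity reads $\langle\Theta,JP_{i,\tau}\rangle=Q_{i,\tau}$, where $\Theta=(G,\beta,\gamma)$ and $f=\operatorname{div}G-\beta/2$. Therefore $\Gamma\Theta=H$, with

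$$\Gamma=\sum_i\int_0^1JP_{i,\tau}\otimes JP_{i,\tau}\,d\tau,\qquad H=\sum_i\int_0^1Q_{i,\tau}\,JP_{i,\tau}\,d\tau.$$

A null vector of $\Gamma(x)$ annihilates every $JP_{i,\tau}(x)$ with $\tau\in[0,1]$. By uniqueness of the Laplace transform, it then annihilates every $Jp_t(\xi_i,x)$ with $0<t<T$. Thus $\Gamma$ is invertible on $\Omega_\Xi$.

We may assume that $r\ge2q$. Put $r_0=2d+3+r$, and choose $s\in\mathbb N$ with $s/(s+r_0)\ge\kappa$. Take $k\in C_c^\infty(\mathbb R^d)$ with integral one and vanishing moments of orders $1,\dots,s-1$. Set $\lambda=\rho^{1/(s+r_0)}$ and $k_\lambda=\lambda^{-d}k(\cdot/\lambda)$. Define

$$\hat P_{i,\tau}(x)=\delta\sum_lw_\tau(t_l)\,\bar u\big(t_l,\xi_i;k_\lambda(x-\cdot)\big),$$

and define $\hat Q_{i,\tau}$ in the same way with $-2w_\tau'$ in place of $w_\tau$. Form $\hat\Gamma$ and $\hat H$ from these functions. Where $\hat\Gamma$ is invertible, put

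$$(\hat G,\hat\beta,\hat\gamma)=\hat\Gamma^{-1}\hat H,\qquad\hat f=\operatorname{div}\hat G-\hat\beta/2.$$

Elsewhere set the estimators to zero.

Let $x$ lie in a compact neighbourhood of $K$ in $\Omega_\Xi$, and let $|\alpha|\le d+3$. The function $\partial^\alpha k_\lambda$ has $C^r$ norm at most $C\lambda^{-r_0}$. In $\partial^\alpha\hat P_{i,\tau}(x)$, the weak error, the quadrature error (3.2) and the standard deviation are therefore each at most $C\rho\lambda^{-r_0}$. By Taylor's formula, the smoothing bias is at most $C\lambda^s$. All these bounds are uniform in $x$ and $\tau\in[0,1]$, and they also hold for $\hat Q_{i,\tau}$.

The local Sobolev embedding of $H^{d+3}$ into $C^3$ now gives

$$\mathbb E\int_0^1\Big(\|\hat P_{i,\tau}-P_{i,\tau}\|^2_{C^3(K)}+\|\hat Q_{i,\tau}-Q_{i,\tau}\|^2_{C^3(K)}\Big)\,d\tau\le C\rho^{2\kappa}.$$

By the Cauchy–Schwarz inequality, $\hat\Gamma-\Gamma$, $\hat H-H$ and their first derivatives are $O_{\mathbb P}(\rho^\kappa)$ uniformly on $K$. Since $\Gamma^{-1}$ is bounded on $K$, the same holds for $\hat\Gamma^{-1}\hat H-\Theta$ and its first derivatives. This proves the claim. ∎

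## 5. Application: Coarse-Graining of Multiscale Diffusions

The effective models in [17, §5] have polynomial coefficients and nondegenerate noise. As explained there, homogenization makes the corresponding multiscale processes weak perturbations. Case (a) of Proposition 4.3 therefore applies.

For the system driven by fast Ornstein–Uhlenbeck noise, the effective equation is

$$dX=(\theta_1X+\theta_2X^3)\,dt+\sqrt{2(\theta_3+\theta_4X^2)}\,dW,$$

with $\theta_2<0$ and $\theta_3,\theta_4>0$. It does not explode, since $\mathcal L(1+x^2)\le C(1+x^2)$. The experiment in [17] uses 54 trial points and a test function selected to meet the rank condition. One generic trial point already gives convergence. This remains true if further monomials are added to the drift or the diffusion.

For Brownian motion in a planar two-scale potential, the effective equation is linear and has six parameters. The experiment in [17] uses 24 trial points, and two generic points suffice. These statements concern convergence and rates. Additional points may still reduce the error constant.

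## 6. Conclusion

For nondegenerate diffusions, the rank condition in perturbation-based inference can be proved instead of assumed. For analytic models, the number of trial points needed in the worst case is exactly $\max\{d,\,d(d+1)/2-2\}$, however many parameters there are. Under the growth condition (4.1), one more point handles smooth and nonparametric models.

We have not decided whether this extra point is necessary for smooth coefficients when $d\ge2$. Our constants depend on the least singular value of $A$, which is proved to be positive but is not estimated. Choosing the trial points to maximise it remains open, as does the treatment of degenerate noise.
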